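# A Short Proof of the Universality of Piecewise Polynomial Thresholding Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract**

Binev, Cohen, Dahmen and DeVore showed that, under a regularity condition on the marginal measure, truncated least squares polynomials on a partition selected by thresholding converge with high probability at the optimal rate, up to logarithms, without knowledge of the smoothness of the regression function. We give a short proof of this theorem, including the bound in expectation and universal consistency. The only probabilistic tool is the scalar Bernstein inequality, applied to a fixed finite list of functions. No covering numbers, VC dimensions or inverses of random matrices occur, and all the assertions follow from one error bound. A separate argument gives, in a sharper form and again without covering numbers, the local estimate of the same authors for bounded projections.

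**Key Words:** Regression, adaptive partitioning, thresholding, truncated least squares, rates in probability, oracle inequality

**AMS Subject Classification:** 62G08, 62G20, 41A25

## 1 Introduction

An estimator that is to be used on large data sets should be cheap to compute and should not have to be told how smooth its target is. Thresholding on dyadic trees meets both demands: one fits a polynomial on each cube and subdivides wherever this changes the fit noticeably. The purpose of this paper is to show that the analysis of the method can be almost as elementary as the method itself.

Let $X=[0,1]^d$, let $\rho$ be an unknown Borel probability measure on $Z=X\times\mathbb R$ with marginal $\rho_X$ on $X$, and assume that $|y|\le M$ almost surely. From independent draws $z_i=(x_i,y_i)$, $i=1,\dots,m$, collectively denoted by $\mathbf z$, one wishes to recover the *regression function* $f(x)=f_\rho(x):=\mathbb E(y\,|\,x)$. For functions on $Z$, and in particular for functions of $x$ alone, we write

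$$\langle u,v\rangle:=\int_Z uv\,d\rho,\qquad \langle u,v\rangle_m:=\frac1m\sum_{i=1}^m u(z_i)v(z_i), \tag{1.1}$$

with associated (semi)norms $\|\cdot\|$ and $\|\cdot\|_m$. The error of an estimator $f_{\mathbf z}$ is $\|f-f_{\mathbf z}\|$.

Rates in probability for piecewise constant thresholding estimators were obtained by Binev, Cohen, Dahmen, DeVore and Temlyakov [3]. The theorem for arbitrary degree is due to Binev, Cohen, Dahmen and DeVore [2], and we take it in the form of [1, Theorem 4.7]. The scheme has since been adapted to vector quantization [5] and to regression on manifolds [9].

The existing proof, outlined in [1, § 4.4], has four parts. A perturbation analysis of the local least squares systems controls the error on one cube. The empirical refinement indicators are then compared with the true ones by means of a uniform deviation inequality and VC bounds for covering numbers [8, Theorems 9.4, 9.5 and 11.2]. Next, the error is decomposed, as in [3], by comparing the random partition with deterministic ones. Consistency requires a further argument.

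Uniform deviation bounds enter because an empirical indicator measures a random function in a norm built from the same sample. We avoid them by the following observation. If $\alpha$ is the $\ell_1$ norm of the coefficient error on a cube, the normal equations directly bound the ratio $\alpha/(1+\alpha)$, even when the cube has tiny measure or the system is singular. This ratio dominates the *truncated* error pointwise, so that the truncated error is small in both norms at once. We can therefore replace the random function by a deterministic one while still in the empirical norm, and change the norm only afterwards. Orthogonality then gives a single error bound which contains both the rates and consistency. The use of Bernstein's inequality for the entries of the normal equations, and the comparison of indicators at proportional thresholds, are retained from [2, 3].

In § 2 we describe the estimator and state the theorem. The complete proof is in § 3. In § 4, which is not needed for that proof, we treat the local estimate [1, Theorem 4.2]. Some remarks are collected in § 5.

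## 2 The Estimator and the Main Theorem

### 2.1 Piecewise Polynomials on Dyadic Trees

Let $\Lambda_j$ be the partition of $X$ into the $2^{jd}$ dyadic cubes of *level* $j\ge0$, and let $\mathcal C(I)$ be the set of children of a cube $I$. A *proper tree* $\mathcal T$ is a set of dyadic cubes that contains $X$ and all ancestors of its members. If $\mathcal T$ is finite, the children of its members that are not themselves in $\mathcal T$ form a partition $\Lambda(\mathcal T)$ of $X$, with at most $2^d\#\mathcal T$ cubes.

Let $\Pi_K$ be the space of polynomials of degree at most $K$, and let $\lambda:=\dim\Pi_K$. We denote by $p_I$ the best approximation to $f$ from $\Pi_K$ in $L_2(I,\rho_X)$, *extended by zero outside $I$*, with $p_I:=0$ if $\rho_X(I)=0$. Put

$$P_\Lambda f:=\sum_{I\in\Lambda}p_I,\qquad \psi_I:=\sum_{J\in\mathcal C(I)}p_J-p_I,\qquad \epsilon_I:=\|\psi_I\|.$$

Each $\psi_I$ is orthogonal to the polynomials on $I$, so the $\psi_I$ are pairwise orthogonal. Telescoping gives $P_{\Lambda(\mathcal T)}f=p_X+\sum_{I\in\mathcal T}\psi_I$. Moreover $P_{\Lambda_j}f\to f$, because continuous functions are dense in $L_2(X,\rho_X)$. Hence

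$$\|f-P_{\Lambda(\mathcal T)}f\|^2=\sum_{I\notin\mathcal T}\epsilon_I^2,\qquad \sum_I\epsilon_I^2<\infty. \tag{2.1}$$

Let $\mathcal T(f,t)$ be the smallest proper tree containing every $I$ with $\epsilon_I>t$. For $\gamma,s>0$ and $p:=2/(2s+1)$, let $|f|_{\mathcal A^\gamma}$ and $|f|_{\mathcal B^s}$ be the least constants such that

$$\|f-P_{\Lambda_j}f\|\le |f|_{\mathcal A^\gamma}2^{-jd\gamma}\quad(j\ge0),\qquad \#\mathcal T(f,t)\le 1+|f|_{\mathcal B^s}^p\,t^{-p}\quad(t>0). \tag{2.2}$$

The classes $\mathcal A^\gamma$ and $\mathcal B^s$ are defined by the finiteness of these constants. (The summand $1$ accounts for the root and can only lower $|f|_{\mathcal B^s}$. The value of $p$ is misprinted in [1]; the one above is the one that corresponds to formula (4.6) there.)

### 2.2 The Thresholding Algorithm

Let $p_{I,\mathbf z}$ minimize $\sum_{x_i\in I}(y_i-q(x_i))^2$ over $q\in\Pi_K$, again extended by zero. When the minimizer is not unique, any measurable choice is allowed. With $T_M(a):=\operatorname{sgn}(a)\min\{M,|a|\}$, the empirical indicators are

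$$\epsilon_I(\mathbf z):=\Big\|T_M\Big(\sum_{J\in\mathcal C(I)}p_{J,\mathbf z}-p_{I,\mathbf z}\Big)\Big\|_m .$$

**Algorithm:** *For a threshold $\tau>0$ and a depth $j_0\ge0$,*

- *let $\mathcal T(\mathbf z)$ be the smallest proper tree containing every $I$ of level at most $j_0$ with $\epsilon_I(\mathbf z)\ge\tau$;*
- *return $f_{\mathbf z}:=\sum_{I\in\Lambda(\mathcal T(\mathbf z))}T_M(p_{I,\mathbf z})$.*

### 2.3 Statement of the Theorem

**Assumption A:** *There is a constant $C_A$ such that, for every dyadic cube $I$, the space $\chi_I\Pi_K$ has a basis $\varphi_{I,1},\dots,\varphi_{I,\lambda}$ with*

$$\langle\varphi_{I,k},\varphi_{I,l}\rangle=\rho_X(I)\,\delta_{kl},\qquad |\varphi_{I,k}|\le C_A. \tag{2.3}$$

Here $\chi_I$ is the indicator function of $I$. This is the assumption of [1, 2], with the orthonormal basis multiplied by $\rho_X(I)^{1/2}$. In this form it also admits cubes of measure zero, and for $K=0$ it holds for every measure with $C_A=1$. Taking $I=X$ shows that $C_A\ge1$. We set $A:=\lambda C_A$.

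**Theorem 2.1** ([1, 2]) *Let Assumption A hold, and let $\beta\ge1$ and $\gamma>0$. For $m\ge2$, run the algorithm with $\tau=\log m/\sqrt m$ and with the least $j_0\ge 0$ such that $2^{j_0d}\ge\tau^{-1/\gamma}$.*

*(i) If $f\in\mathcal A^\gamma\cap\mathcal B^s$ for some $s>0$, there are constants $c,C$ independent of $m$ such that*

$$\mathbb P\big\{\|f-f_{\mathbf z}\|\ge c\,\tau^{\frac{2s}{2s+1}}\big\}\le m^{-\beta},\qquad \mathbb E\big(\|f-f_{\mathbf z}\|^2\big)\le C\,\tau^{\frac{4s}{2s+1}}. \tag{2.4}$$

*For $m\ge m_0(\beta,\gamma,M,d,\lambda,C_A)$ one may take*

$$c=|f|_{\mathcal A^\gamma}+5A\Big(1+\frac{2s+1}{2s}|f|_{\mathcal B^s}^p\Big)^{1/2},\qquad C=c^2+4M^2. \tag{2.5}$$

*(ii) For every regression function, $\mathbb E(\|f-f_{\mathbf z}\|^2)\to0$ as $m\to\infty$. In particular $\|f-f_{\mathbf z}\|\to0$ in probability.*

## 3 Proof of the Main Theorem

In §§ 3.1 and 3.2 we take $M=1$, write $T:=T_1$, and let $j_0$ be arbitrary. For real $a,b$ one has

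$$|T(a\pm b)|\le|Ta|+|Tb|,\qquad |Ta-Tb|\le\min\{2,|a-b|\}\le2|T(a-b)|. \tag{3.1}$$

By the Cauchy–Schwarz inequality, $|\langle f,\varphi_{I,k}\rangle|\le\rho_X(I)$. The coefficients of $p_I$ in the basis (2.3) are thus at most $1$ in modulus, so that $|p_I|\le A$ and $|\psi_I|\le2A$. Consequently

$$\|T\psi_I\|\le\epsilon_I\le2A\|T\psi_I\|. \tag{3.2}$$

### 3.1 A Single Event

We use Bernstein's inequality in the following form (see [4, Chapter 2]). If $\zeta_1,\dots,\zeta_m$ are independent and centered, with $|\zeta_i|\le L$ and $\mathbb E\zeta_i^2\le V$, then

$$\mathbb P\Big\{\Big|\frac1m\sum_{i=1}^m\zeta_i\Big|>t\Big\}\le2\exp\Big(-\frac{mt^2}{2(V+Lt/3)}\Big).$$

**Lemma 3.1** *Let $u,v$ be fixed functions with $|u|,|v|\le B$ almost surely, and let $\delta>0$. The inequality*

$$|\langle u,v\rangle_m-\langle u,v\rangle|\le\delta(\|u\|+\delta) \tag{3.3}$$

*fails with probability at most $2e^{-m\delta^2/(4B^2)}$. For $u=v$, it implies*

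$$\big|\,\|u\|_m-\|u\|\,\big|\le2\delta. \tag{3.4}$$

**Proof:** Put $\sigma:=\|u\|+\delta$ and apply Bernstein's inequality to $\zeta_i=u(z_i)v(z_i)-\langle u,v\rangle$, with $V=B^2\sigma^2$, $L=2B^2$ and $t=\delta\sigma\le\sigma^2$. This proves the first claim. If $D$ is the left side of (3.4), then (3.3) gives

$$D\max\{\|u\|,D\}\le D(\|u\|_m+\|u\|)\le2\delta\max\{\|u\|,\delta\},$$

which excludes $D>2\delta$. □

To each cube $I$ we attach the $\lambda+3$ deterministic functions

$$\chi_I,\qquad T\psi_I,\qquad \varphi_{I,0}:=(y-p_I)\chi_I,\qquad \varphi_{I,1},\dots,\varphi_{I,\lambda},$$

all bounded by $2A$. Let $\Omega_\delta$ be the event that (3.3) holds whenever $u$ and $v$ are attached to the same cube of level at most $j_0+1$. There are at most $2^{(j_0+2)d}$ such cubes, so

$$\mathbb P(\Omega_\delta^c)\le2(\lambda+3)^2\,2^{(j_0+2)d}\,e^{-m\delta^2/(16A^2)}. \tag{3.5}$$

No other probability estimate is needed for Theorem 2.1.

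### 3.2 The Error on One Cube

**Lemma 3.2** *On $\Omega_\delta$, for every $I$ of level at most $j_0+1$, the error $e_I:=p_{I,\mathbf z}-p_I$ satisfies*

$$\|Te_I\|\le8A\delta\qquad\text{and}\qquad\|Te_I\|_m\le8A\delta .$$

**Proof:** We drop the index $I$ from the $\varphi_{I,k}$ and write

$$e_I=\sum_{k=1}^\lambda a_k\varphi_k,\qquad \alpha:=\sum_{k=1}^\lambda|a_k|,\qquad\theta:=\frac{\alpha}{1+\alpha},\qquad r:=\rho_X(I)^{1/2}.$$

The residual $(y-p_{I,\mathbf z})\chi_I$ equals $\varphi_0-e_I$. For $l=1,\dots,\lambda$, the normal equations for $p_{I,\mathbf z}$ and for $p_I$ give, respectively,

$$\langle\varphi_l,\varphi_0-e_I\rangle_m=0,\qquad\langle\varphi_l,\varphi_0-e_I\rangle=-r^2a_l .$$

Subtract, and apply (3.3) term by term with $\|\varphi_l\|=r$. This yields $r^2|a_l|\le\delta(r+\delta)(1+\alpha)$. Summing over $l$, we obtain

$$(r^2-\delta^2)\theta\le r^2\theta\le\lambda\delta(r+\delta).$$

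Thus $(r-\delta)\theta\le\lambda\delta$. Since $\theta<1$, it follows that $(r+2\delta)\theta\le(\lambda+3)\delta\le4\lambda\delta$. On the other hand, we have the pointwise bound

$$|Te_I|\le\min\{1,C_A\alpha\}\chi_I\le2C_A\theta\,\chi_I .$$

By (3.4), both $\|\chi_I\|$ and $\|\chi_I\|_m$ are at most $r+2\delta$, and the lemma follows. □

### 3.3 The Error on the Selected Partition

The error will be expressed through two deterministic quantities. The first is

$$R(\tau):=\sum_I\min\{\epsilon_I,\tau\}^2,$$

the analogue of the ideal risk of Donoho and Johnstone [7]. The second is the cardinality $N$ of the smallest proper tree containing every $I$ of level at most $j_0$ with $\epsilon_I>\tau/2$.

**Proposition 3.3** *Let Assumption A hold, let $M,\tau,j_0$ be arbitrary, and let $0<\eta\le\tau/2$. Then*

$$\|f-f_{\mathbf z}\|\le\|f-P_{\Lambda_{j_0}}f\|+3A\sqrt{R(\tau)}+\eta\sqrt N, \tag{3.6}$$

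*except with probability at most $2(\lambda+3)^2\,2^{(j_0+2)d}e^{-c_0m\eta^2}$, where $c_0:=(2^{d+6}A^2M)^{-2}$.*

**Proof:** Dividing $y$, $\tau$ and $\eta$ by $M$, we may assume that $M=1$. Define $\delta$ by $\eta=2^{d+4}A\delta$. In view of (3.5), it suffices to prove (3.6) on $\Omega_\delta$.

Let $I$ have level at most $j_0$. We have $\epsilon_I(\mathbf z)=\|T(\psi_I+\sum_{J\in\mathcal C(I)}e_J-e_I)\|_m$. By (3.1) and Lemma 3.2, this differs from $\|T\psi_I\|_m$ by at most $(2^d+1)8A\delta$. Applying (3.4) to $T\psi_I$, we get

$$\big|\epsilon_I(\mathbf z)-\|T\psi_I\|\big|\le(2^d+1)8A\delta+2\delta<\eta\le\tau/2. \tag{3.7}$$

Together with (3.2), this shows that

$$\epsilon_I(\mathbf z)\ge\tau\ \Longrightarrow\ \epsilon_I>\tau/2,\qquad\qquad \epsilon_I(\mathbf z)<\tau\ \Longrightarrow\ \epsilon_I\le3A\tau .$$

Let $\Lambda:=\Lambda(\mathcal T(\mathbf z))$. Its cubes have level at most $j_0+1$, and the first implication gives $\#\Lambda\le2^dN$. By (3.1) and Lemma 3.2,

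$$\|f_{\mathbf z}-T(P_\Lambda f)\|^2\le4\sum_{I\in\Lambda}\|Te_I\|^2\le2^dN(16A\delta)^2\le\eta^2N .$$

By the second implication, a cube outside $\mathcal T(\mathbf z)$ either has level greater than $j_0$ or satisfies $\epsilon_I\le3A\min\{\epsilon_I,\tau\}$. Since $Tf=f$, we conclude from (3.1) and (2.1) that

$$\|f-T(P_\Lambda f)\|^2\le\sum_{I\notin\mathcal T(\mathbf z)}\epsilon_I^2\le\|f-P_{\Lambda_{j_0}}f\|^2+9A^2R(\tau).$$

The triangle inequality gives (3.6). □

### 3.4 Rates and Consistency

**Proof of Theorem 2.1:** Put $\eta:=\frac{\kappa_0}{2}\sqrt{\log m/m}$, where $\kappa_0=\kappa_0(\beta,\gamma,M,d,\lambda,C_A)\ge2$ is so large that

$$2(\lambda+3)^2\,8^d\,m^{1/(2\gamma)}\,m^{-c_0\kappa_0^2/4}\le m^{-\beta}\qquad\text{for all }m\ge2 .$$

For $m\ge m_0:=e^{\kappa_0^2}$, the threshold satisfies

$$\kappa_0\sqrt{\frac{\log m}{m}}\le\tau\le1. \tag{3.8}$$

Smaller values of $m$ are covered by enlarging $c$ and $C$, because $\|f-f_{\mathbf z}\|\le2M$ always. From (3.8) we get $\eta\le\tau/2$, $\tau\ge m^{-1/2}$ and $2^{j_0d}\le2^dm^{1/(2\gamma)}$. Hence (3.6) holds with probability at least $1-m^{-\beta}$.

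(i) By (2.2), the three terms of (3.6) are controlled by

$$\|f-P_{\Lambda_{j_0}}f\|\le|f|_{\mathcal A^\gamma}\tau,$$

$$R(\tau)=\int_0^\tau2t\,\#\{I:\epsilon_I>t\}\,dt\le\tau^2+\frac{2}{2-p}|f|_{\mathcal B^s}^p\tau^{2-p},$$

$$\eta^2N\le(\tau/2)^2\,\#\mathcal T(f,\tau/2)\le\tau^2+|f|_{\mathcal B^s}^p\tau^{2-p}.$$

Since $2-p=4s/(2s+1)$ and $\tau\le1$, the right side of (3.6) is less than $c\,\tau^{2s/(2s+1)}$, with $c$ as in (2.5). This is the bound in probability. The exceptional event contributes at most $4M^2/m\le4M^2\tau^{2-p}$ to the mean square error, which gives the bound in expectation.

(ii) At most $4R(\tau)/\tau^2$ cubes have $\epsilon_I>\tau/2$. A cube of level at most $j_0$ and its ancestors account for at most $j_0$ cubes besides the root. Therefore $N\le1+4j_0R(\tau)/\tau^2$. Now $4j_0\eta^2/\tau^2=\kappa_0^2\,j_0/\log m$ is bounded independently of $m$, so (3.6) becomes

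$$\|f-f_{\mathbf z}\|\le\|f-P_{\Lambda_{j_0}}f\|+\tau+C'\sqrt{R(\tau)}, \tag{3.9}$$

with $C'=C'(\beta,\gamma,M,d,\lambda,C_A)$. As $m\to\infty$ we have $\tau\to0$ and $j_0\to\infty$, and $R(\tau)\to0$ by (2.1) and dominated convergence. The deterministic right side of (3.9) thus tends to zero. The exceptional event again contributes at most $4M^2/m$ to the mean square error. □

**Remark 3.4** The proof of (i) used only (3.8). The rates (2.4) therefore hold for $\tau=\kappa\sqrt{\log m/m}$ with any fixed $\kappa\ge\kappa_0$, and also with a slowly growing $\kappa=\kappa(m)\to\infty$. For $K=0$, where Assumption A is automatic, this is the distribution-free theorem of [3], stated as Theorem 4.1 in [1].

## 4 Bounded Projections without Assumption A

We now fix a cube $I$, take $M=1$, and let $\rho_X$ be arbitrary. The following result is [1, Theorem 4.2], with the constant $32$ lowered to $4$ and without the negative power of $\eta$ in front of the exponential.

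**Theorem 4.1** *Suppose that $|p_I|\le M'$. There are $c_1,c_2>0$, depending only on $M'$ and $\lambda$, such that for every $\eta>0$ with $\eta\ge4\|f\chi_I-p_I\|$,*

$$\mathbb P\Big\{\max\big(\|f\chi_I-Tp_{I,\mathbf z}\|,\ \|p_I-Tp_{I,\mathbf z}\|\big)>\eta\Big\}\le c_1e^{-c_2m\eta^2}.$$

In place of covering numbers, we use the fact that every measure admits a well bounded basis once it has been damped on a small set. For matrices, this idea is the coherence-reducing reweighting of [6]. The equation that defines our weight is that of a regularized M-estimator of scatter [10, 12].

**Lemma 4.2** *Let $\delta>0$. With probability at least $1-2\lambda^2e^{-m\delta^2/(64\lambda^2)}$,*

$$\|T_2q\|^2\le2\|q\|_m^2+4\lambda\delta^2\qquad\text{for all }q\in\chi_I\Pi_K .$$

**Proof:** Let $b(x)\in\mathbb R^\lambda$ be the vector of monomials multiplied by $\chi_I(x)$, let $|\cdot|$ be the Euclidean norm, and fix $\nu>0$. For a positive definite matrix $S$, put $w_S:=1/\max\{1,\delta|S^{-1/2}b|\}$. The continuous map

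$$S\mapsto\nu\,\mathrm{Id}+\int w_S^2\,bb^\top d\rho_X$$

sends the compact convex set of symmetric matrices with $\nu\,\mathrm{Id}\preceq S\preceq\nu\,\mathrm{Id}+\int bb^\top d\rho_X$ into itself. By Brouwer's theorem it has a fixed point $S$.

Set $w:=w_S$ and $\phi:=\delta wS^{-1/2}b$. Then $|\phi|\le1$, with equality where $w<1$, and $\int\phi\phi^\top d\rho_X\preceq\delta^2\mathrm{Id}$. Hence the components of $\phi$ satisfy $\|\phi_k\|\le\delta$, and $\rho_X\{w<1\}\le\lambda\delta^2$. By Lemma 3.1, with $\delta/(4\lambda)$ in place of $\delta$, we have with the stated probability

$$|\langle\phi_k,\phi_l\rangle_m-\langle\phi_k,\phi_l\rangle|\le\frac{\delta^2}{2\lambda}\qquad\text{for all }k,l .$$

If $q=a^\top b$, then $wq=\delta^{-1}(S^{1/2}a)^\top\phi$, and on this event

$$\|wq\|^2-\|wq\|_m^2\le\tfrac12a^\top Sa=\tfrac12\big(\|wq\|^2+\nu|a|^2\big).$$

Since $w\le1$, it follows that

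$$\|T_2q\|^2\le\|wq\|^2+4\rho_X\{w<1\}\le2\|q\|_m^2+4\lambda\delta^2+\nu|a|^2 .$$

The event that the first expression is bounded by the last for all $a$ shrinks as $\nu\downarrow0$, while our lower bound on its probability does not depend on $\nu$. Passing to the limit proves the lemma. □

**Proof of Theorem 4.1:** Put $g:=f\chi_I-p_I$, $\xi_i:=y_i-f(x_i)$ and $\delta:=\eta/(56\sqrt\lambda)$. Let $Q$ be the orthogonal projector in $(\mathbb R^m,\langle\cdot,\cdot\rangle_m)$ onto the vectors of sample values of $\chi_I\Pi_K$. At the sample points, $e_I=p_{I,\mathbf z}-p_I$ equals $Q(g+\xi)$, so that

$$\|e_I\|_m\le\|g\|_m+\|Q\xi\|_m .$$

By Lemma 3.1, $\|g\|_m\le\|g\|+2\delta$ except with probability $2e^{-m\delta^2/(4(1+M')^2)}$.

The noise is handled as in [1]. Hoeffding's inequality [4, Chapter 2] says that a sum of independent centered variables, with values in intervals of lengths $\ell_i$, exceeds $t$ in modulus with probability at most $2\exp(-2t^2/\sum\ell_i^2)$. Given $x_1,\dots,x_m$, the $\xi_i$ are independent and centered, and each lies in an interval of length $2$. Thus $|\langle\xi,v\rangle_m|>\delta$ has conditional probability at most $2e^{-m\delta^2/2}$ when $\|v\|_m=1$. Letting $v$ run through an orthonormal basis of the range of $Q$, we find that $\|Q\xi\|_m\le\sqrt\lambda\,\delta$ except with probability $2\lambda e^{-m\delta^2/2}$.

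Outside these two exceptional events and that of Lemma 4.2, (3.1) gives

$$\|f\chi_I-Tp_{I,\mathbf z}\|\le\|g\|+\|T_2e_I\|\le\|g\|+\sqrt2\,\|e_I\|_m+2\sqrt\lambda\,\delta\le(1+\sqrt2)\|g\|+7\sqrt\lambda\,\delta .$$

Replacing $f\chi_I$ by $p_I$ costs one more $\|g\|$. Both errors are therefore at most $(2+\sqrt2)\eta/4+\eta/8<\eta$. □

## 5 Some Concluding Remarks

The oracle inequality (3.9) does not involve the position of the large $\epsilon_I$ in the tree. For the threshold $\log m/\sqrt m$, the rates (2.4) therefore persist, with other constants, when membership in $\mathcal B^s$ is weakened to $\sup_{t>0}t^p\,\#\{I:\epsilon_I>t\}<\infty$.

For $K\ge1$ some hypothesis is needed to obtain bounds in probability for truncated least squares, as the examples in [1, § 4.2] and [11] show. The arguments above do not decide whether Assumption A can be replaced in Theorem 2.1 by a uniform bound on the $p_I$, which is what suffices on a single cube in Theorem 4.1.
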